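# Sharp limits on step size growth in a subgradient extragradient method for monotone variational inequalities and fixed point problems in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** The subgradient extragradient algorithm of Ma, Yang and Yin lets its step size grow by increments $\theta_n$ with a finite sum. We determine how far this condition can be relaxed in Hilbert spaces, for Lipschitz operators that are monotone on the feasible set. The relaxation parameter is constant, and the anchor weights $\alpha_n$ are nonincreasing, tend to zero and have a divergent sum. With a fixed point constraint, no relaxation is possible: every nonsummable sequence of increments gives unbounded iterates for some problem whose nonexpansive mapping is a linear isometry. Without that constraint there is a different threshold. If $\theta_n$ is nonincreasing and $\alpha_n=n^{-s+o(1)}$ with $0<s<1$, strong convergence holds when $\limsup(\log(\lambda_0+\sum_{k<n}\theta_k))^2/\log(1/\alpha_n)$ is below $\frac{4-3\mu}{4-2\mu}\min\{\log\frac2\mu,2\log\frac1\mu\}$, and can fail when it is above. Here $\lambda_0$ and $\mu$ are the parameters of the step size rule. The counterexamples are infinite-dimensional.

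**Keywords:** variational inequalities; fixed point problem; subgradient extragradient method; adaptive step size; counterexample

**Mathematics Subject Classification:** 65J15, 47H05, 47J25, 90C33

## 1. Introduction

Since the work of Hartman and Stampacchia [1] in 1966, variational inequalities have been a standard model for constrained equilibria. Korpelevich [2] solved monotone Lipschitz problems with two projections per iteration. Censor et al. [3] replaced the second of these by a projection onto a half-space. Kraikaew and Saejung [4] added a Halpern anchor and a fixed point constraint, and obtained strong convergence.

These methods need the Lipschitz constant. Yang et al. [5] avoided it by a nonincreasing adaptive step size, and Liu and Yang [6] allowed the step size to recover by increments $\theta_n$ with $\sum\theta_n<\infty$. Ma, Yang and Yin [7] combined such a rule with an anchor and a nonexpansive mapping $T$. They stated a strong convergence theorem for operators that are pseudomonotone on the feasible set, in 2-uniformly convex Banach spaces.

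Summable increments bound the step size in advance, however flat the operator is near a solution. Summable growth is still assumed in recent work such as [8]. Other adaptive methods for monotone problems also let the step size increase [9–11], but they use different rules and have no anchor or fixed point constraint. To our knowledge, the literature does not decide whether the algorithm of [7] needs summability.

We study this question in Hilbert spaces, for Lipschitz operators that are monotone on the feasible set, with constant relaxation and nonincreasing anchor weights (Assumption 3.1). The answer depends on the fixed point constraint.

- For general $T$, summability is necessary and sufficient (Theorem 3.1). Our counterexamples satisfy all the other hypotheses of [7, Theorem 3.1], so that theorem cannot be extended to any nonsummable sequence. In these examples, small changes of the step size bring the operator into successive resonances with $T$.
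- For $T=I$, nonincreasing $\theta_n$ and $\alpha_n=n^{-s+o(1)}$ with $0<s<1$, the sum of the increments may grow like $\exp(b\sqrt{\log n})$. Theorems 3.2 and 3.3 give the critical value of $b$.

Section 2 collects the tools. Section 3 contains the theorems and their proofs, and Section 4 applies them to concrete parameters.

## 2. Mathematical preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$ and normal cone $N_C$. For $F:H\to H$, let $S$ be the set of $x\in C$ such that
$$\langle Fx,y-x\rangle\ge0\quad\text{for all }y\in C.$$
The operator $F$ is *monotone on $C$* if $\langle Fx-Fy,x-y\rangle\ge0$ for $x,y\in C$. Complex Hilbert spaces are regarded as real ones. We write $X\lesssim Y$ for $X\le O(Y)$, and $X\asymp Y$ if this holds in both directions.

**Lemma 2.1.**

(1) [12] If $F$ is continuous and monotone on $C$, then $\mathcal A=F+N_C$ is maximal monotone and $\mathcal A^{-1}0=S$. In particular, its resolvents are everywhere defined and firmly nonexpansive, and its graph is sequentially weak-to-strong closed.

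(2) [13] If $T:H\to H$ is nonexpansive, $w_n\rightharpoonup w$ and $w_n-Tw_n\to0$, then $Tw=w$.

(3) [14] Let $s_n\ge0$ and $s_{n+1}\le(1-\gamma_n)s_n+\gamma_nb_n$, where $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$ and $\limsup b_n\le0$. Then $s_n\to0$.

(4) (Kirszbraun; see [13]) A Lipschitz mapping from a subset of a Hilbert space into a Hilbert space has a Lipschitz extension to the whole space.

**Definition 2.1.** [15] For $\mathcal E\ge0$, write $v\in\mathcal A^{\mathcal E}p$ if $\langle v'-v,y-p\rangle\ge-\mathcal E$ whenever $v'\in\mathcal Ay$.

The following facts are the known transportation formula and Brøndsted–Rockafellar property of this enlargement [16].

**Lemma 2.2.** Let $\mathcal A$ be maximal monotone and $v\in\mathcal A^{\mathcal E}p$.

(1) If $v'\in\mathcal Ay$ and $0\le\epsilon\le1$, then $(1-\epsilon)v+\epsilon v'\in\mathcal A^{\mathcal E'}((1-\epsilon)p+\epsilon y)$, where $\mathcal E'=(1-\epsilon)(\mathcal E+\epsilon\langle v'-v,y-p\rangle)$.

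(2) For $\tau>0$ there are $\hat p$ and $\hat v\in\mathcal A\hat p$ with $\|\hat p-p\|=\tau\|\hat v-v\|\le\sqrt{\tau\mathcal E}$.

*Proof.* For (1), expand the defining inner product. For (2), solve $\hat p+\tau\hat v=p+\tau v$ and apply the definition to $(\hat p,\hat v)$. □

## 3. Main results

**Assumption 3.1:**

(a) $F:H\to H$ is $L$-Lipschitz on $H$ and monotone on $C$. The mapping $T:H\to H$ is nonexpansive, $T(C)\subset C$, and $S\cap\operatorname{Fix}T\ne\emptyset$.

(b) $\lambda_0>0$, $\mu,\beta\in(0,1)$ and $\theta_n\ge0$. The sequence $\alpha_n\in(0,1)$ is nonincreasing, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

A *problem* is a tuple $(H,C,F,T,x_0)$ satisfying (a), and $x^*=P_{S\cap\operatorname{Fix}T}x_0$. The method of [7], with $\beta_n=\beta$, reads as follows.

**Algorithm 3.1:**

(Step 1) $y_n=P_C(x_n-\lambda_nFx_n)$.

(Step 2) With $T_n=\{w:\langle x_n-\lambda_nFx_n-y_n,w-y_n\rangle\le0\}$, put
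$$z_n=P_{T_n}(x_n-\lambda_nFy_n),\qquad x_{n+1}=\beta z_n+(1-\beta)T(\alpha_nx_0+(1-\alpha_n)z_n).$$

(Step 3) Put $\lambda_{n+1}=\min\{q_n,\lambda_n+\theta_n\}$, where
$$q_n=\frac{\mu(\|x_n-y_n\|^2+\|z_n-y_n\|^2)}{2\langle Fx_n-Fy_n,z_n-y_n\rangle}$$
if the denominator is positive, and $q_n=\infty$ otherwise.

We omit the stopping test of [7], which is never met in our counterexamples. Put
$$a_n=x_n-y_n,\quad e_n=y_n-z_n,\quad v_n=\frac{a_n+e_n}{\lambda_n},\quad r_n=\frac{\|e_n\|}{\|a_n\|},$$
with $r_n=0$ if $a_n=0$, and
$$\gamma_n=(1-\beta)\alpha_n,\quad \Lambda_n=\lambda_0+\sum_{k<n}\theta_k,\quad \underline\lambda=\min\Big\{\lambda_0,\frac\mu L\Big\},\quad\sigma_*=\sqrt{\frac\mu{2-\mu}}.$$

The first lemma views the method as an inexact proximal iteration, as in [17].

**Lemma 3.1.** Under Assumption 3.1:

(1) $v_n\in\mathcal Ay_n$ and $\|e_n\|\le L\lambda_n\|a_n\|$.

(2) $\underline\lambda\le\lambda_n\le\Lambda_n$, and $\lambda_{n+1}\le\frac\mu2(1+r_n^{-2})\lambda_n$ if $r_n>0$.

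(3) If $v\in\mathcal Ap$, then $\|a_n\|\le(2+L\lambda_n)\|x_n-p\|+\lambda_n\|v\|$.

(4) For all $p,b\in H$,
$$\|z_n-p\|^2=\|x_n-p-b\|^2-\|a_n-b\|^2+\|e_n\|^2-2\langle\lambda_nv_n-b,y_n-p\rangle.$$

*Proof.* The vector $x_n-\lambda_nFy_n-z_n$ is a nonnegative multiple of $x_n-\lambda_nFx_n-y_n\in N_C(y_n)$, so $v_n\in\mathcal Ay_n$. Since $y_n=P_{T_n}(x_n-\lambda_nFx_n)$, firm nonexpansiveness gives
$$\|e_n\|^2\le\lambda_n\langle Fx_n-Fy_n,z_n-y_n\rangle\le L\lambda_n\|a_n\|\|e_n\|.$$
This proves (1), the inequality $q_n\ge\mu/L$, and (2). For (3), compare $y_n$ with $p=P_C(p+\lambda_n(v-Fp))$. Identity (4) follows by expansion. □

Given $\sigma\in(\sigma_*,1)$, call step $n$ *bad* if $r_n>\sigma$, and *good* otherwise. Let $\mathcal B$ be the set of bad steps. Since $\frac\mu2(1+\sigma_*^{-2})=1$, each bad step reduces the step size by at least a fixed factor. Hence
$$\#(\mathcal B\cap[0,n))\lesssim\Lambda_n.\tag{3.1}$$

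**Lemma 3.2.** If Assumption 3.1 holds and $\sum_{n\in\mathcal B}\|e_n\|^2<\infty$, then $x_n\to x^*$.

*Proof.* Put $\epsilon_n=\|e_n\|^2\mathbf 1_{\mathcal B}(n)$ and $w_n=\alpha_nx_0+(1-\alpha_n)z_n$. Lemma 3.1(4) gives
$$\|z_n-x^*\|^2\le\|x_n-x^*\|^2-(1-\sigma^2)\|a_n\|^2+\epsilon_n.$$
By convexity,
$$\|x_{n+1}-x^*\|^2\le(1-\gamma_n)\|x_n-x^*\|^2+\gamma_n\|x_0-x^*\|^2+\epsilon_n,\tag{3.2}$$
so $x_n,z_n,w_n$ are bounded. Define
$$s_n=\|x_n-x^*\|^2+\sum_{j\ge n}\epsilon_j,\qquad b_n=2\langle x_0-x^*,w_n-x^*\rangle+\sum_{j>n}\epsilon_j,$$
$$\Delta_n=\beta(1-\sigma^2)\|a_n\|^2+\beta(1-\beta)\|z_n-Tw_n\|^2.$$
From $\|w_n-x^*\|^2\le(1-\alpha_n)\|z_n-x^*\|^2+2\alpha_n\langle x_0-x^*,w_n-x^*\rangle$ we obtain
$$s_{n+1}\le(1-\gamma_n)s_n+\gamma_n(b_n-\Delta_n/\gamma_n).$$

Suppose that $b_n-\Delta_n/\gamma_n\ge c>0$ along a subsequence. Along it $\Delta_n\to0$, so $a_n,e_n,v_n,w_n-y_n$ and $w_n-Tw_n$ tend to zero. By Lemma 2.1, its weak cluster points $w$ lie in $S\cap\operatorname{Fix}T$, and thus $\langle x_0-x^*,w-x^*\rangle\le0$. This contradicts $b_n\ge c$. Now apply Lemma 2.1(3). □

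Both counterexamples are obtained by embedding a simpler process into the algorithm. A *model* consists of the following data:

- a bounded linear monotone operator $A$ and an orthogonal operator $R$ on a Hilbert space $E$, with $\|ARw\|\le3\|Aw\|$ for all $w$;
- numbers $\lambda_n$, starting from the given $\lambda_0$, and $\rho_n>0$, with $\inf\lambda_n>0$ and
$$\lambda_{n+1}=\tfrac\mu2(1+\rho_n^{-1})\lambda_n\le\lambda_n+\theta_n;$$
- vectors in $E$ satisfying
$$\tilde z_n=\tilde x_n-\lambda_nA\tilde y_n,\qquad\tilde x_{n+1}=U_n\tilde z_n+\gamma_nR\tilde x_0,\qquad U_n=\beta I+(1-\beta-\gamma_n)R.$$

Put $\gamma_{-1}=0$, $\tilde a_n=(\|\tilde x_n-\tilde y_n\|^2+\gamma_{n-1}^2)^{1/2}$ and $\tilde e_n=\|\tilde y_n-\tilde z_n\|$. For a fixed $\delta>0$ with $8\delta^2<\mu$, every step must be of one of two types:

(Q) $\mu/4\le\rho_n\le\mu$ and $\tilde e_n^2\le(\rho_n-2\delta^2)\tilde a_n^2$;

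(B) $\tilde e_n=0$, $\lambda_n\ge1$ and $1<\rho_n\le1+\lambda_n^2$.

A step is *exact* if $\tilde y_n=\tilde z_n=(I+\lambda_nA)^{-1}\tilde x_n$. An exact step with $(1+\mu)/2\le\lambda_{n+1}/\lambda_n\le2$ has type (Q). This includes *growth steps*, which are exact steps with $\lambda_{n+1}=\lambda_n+\min\{\theta_n,\lambda_n\}$.

**Lemma 3.3.** Assume 3.1(b). For every model there is a problem in which $C$ is a subspace, $F|_C$ is linear, $T$ is orthogonal, and Algorithm 3.1 has step sizes $\lambda_n$. If $R=I$, then $T=I$. Moreover $\|x_n\|\ge h_n$, where the numbers $h_n>0$ satisfy
$$h_{n+1}\ge\beta\delta\tilde a_n\ \text{ in case (Q)},\qquad h_{n+1}\ge\beta\sqrt{\rho_n-1}\,\lambda_n\max\{h_n,\tilde a_n\}\ \text{ in case (B)}.\tag{3.3}$$

*Proof.* **Step 1.** Choice of lengths.

Let $h_0=1$ and $m_n=(\tilde a_n^2+h_n^2)^{1/2}$. We choose $g_n,h_n'>0$ with
$$\tilde e_n^2+g_n^2+h_n'^2=\rho_n(m_n^2+g_n^2)\tag{3.4}$$
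and put $h_{n+1}=(1-\gamma_n)h_n'$. In case (Q), take $h_n'=\delta m_n$. Then (3.4) gives $\delta m_n\le g_n\le m_n/\sqrt{1-\mu}$. In case (B), take $g_n=\lambda_nm_n$, so that $h_n'^2=(\rho_n+(\rho_n-1)\lambda_n^2)m_n^2$. Since $1-\gamma_n\ge\beta$, we obtain (3.3) and, uniformly in $n$,
$$m_n\lesssim h_{n+1},\qquad g_n\lesssim\lambda_nm_n,\qquad h_n+h_n'\lesssim\lambda_ng_n.\tag{3.5}$$

Let $J=(I+\lambda_{n+1}A)^{-1}$. Then $\tilde y_{n+1}=J(\tilde x_{n+1}+\tilde y_{n+1}-\tilde z_{n+1})$ and $\|(I-J)w\|\le\min\{\|w\|,\lambda_{n+1}\|Aw\|\}$. As $\tilde e_{n+1}\le\sqrt\mu\,\tilde a_{n+1}$,
$$(1-\sqrt\mu)\tilde a_{n+1}\le\|(I-J)\tilde x_{n+1}\|+\gamma_n\le3\lambda_{n+1}\|A\tilde y_n\|+\tilde e_n+\gamma_n(\|\tilde x_0\|+1)\lesssim m_n.$$
Here we used $\lambda_{n+1}\le3\lambda_n$, $\lambda_n\|A\tilde y_n\|\le2\tilde a_n$ and $\gamma_n\le m_n$. Together with (3.5), this yields $m_n\lesssim h_n$.

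**Step 2.** Construction of the problem.

Let $(f_n)_{n\ge0}$ be the standard basis of $\ell_2$. Put
$$H=E\oplus\ell_2\oplus\ell_2,\quad C=E\oplus\ell_2\oplus\{0\},\quad T=R\oplus I\oplus I,\quad p_n=\gamma_{n-1}f_0+h_nf_n.$$
By (3.5), the bidiagonal operator $Df_n=(h_nf_n-h_n'f_{n+1})/(\lambda_ng_n)$ is bounded. Define $G(0)=0$ and
$$G(p_n)=\lambda_n^{-1}(\tilde x_n-\tilde y_n-\lambda_nA\tilde x_n,\ -g_nf_n,\ h_nf_n).$$
Its first component equals $\lambda_n^{-1}(\tilde z_n-\tilde y_n)-A(\tilde x_n-\tilde y_n)$, so $\|G(p_n)\|\lesssim m_n\lesssim h_n$. Also $\|p_n\|\ge h_n$, and $\|p_n-p_k\|\ge\beta(h_n+h_k)/2$ for $n\ne k$. Thus $G$ is Lipschitz and extends to a Lipschitz mapping $\ell_2\to H$. Set
$$F(w,u,p)=(Aw,0,Du)+G(p).$$
This operator is Lipschitz on $H$, and it is linear and monotone on $C$. Also $0\in S\cap\operatorname{Fix}T$.

Consider
$$x_n=(\tilde x_n,0,p_n),\quad y_n=(\tilde y_n,g_nf_n,0),\quad z_n=(\tilde z_n,0,h_n'f_{n+1}),\quad\nu_n=(0,0,\gamma_{n-1}f_0).$$
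We have $x_n-\lambda_nFx_n=y_n+\nu_n$ and $x_n-\lambda_nFy_n=z_n+\nu_n$. Since $\nu_n$ is orthogonal to $C$ and to $z_n$, the two projections give $y_n$ and $z_n$. The formula for $x_{n+1}$ holds in each component. Finally, $\lambda_n(Fx_n-Fy_n)=z_n-y_n$, and (3.4) says that $r_n^2=\rho_n$. Hence $q_n=\lambda_{n+1}$, as required. □

The next lemma produces a residual of fixed size at an arbitrarily late time, using only exact steps. The idea of passing a state along a chain of selected resonances comes from quantum control; see [18]. Here the control is the step size.

**Lemma 3.4.** Assume 3.1(b). There is $c_0=c_0(\mu,\beta)>0$ such that for every $n_0$ one can find:

- a skew operator $B$ and an orthogonal operator $R$ on a finite-dimensional space, with $\|B\|\le2$ and $\|BRw\|\le3\|Bw\|$;
- a unit vector $w_0$ and numbers $1=u_{n_0}\ge u_{n_0+1}\ge\dots\ge u_N\ge(1+\mu)/2$,

with the following property. For all positive $u_0,\dots,u_{n_0-1}$, the sequence $w_{n+1}=U_n(I+u_nB)^{-1}w_n+\gamma_nRw_0$ satisfies
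$$\|w_N-(I+u_NB)^{-1}w_N\|\ge c_0.$$

*Proof.* **Step 1.** The operators.

Take $n_1>n_0$ large and define $d$ by $100^{-d-1}<\gamma_{n_1}\le100^{-d}$. Let $\psi_0,\dots,\psi_d$ be the standard basis of $\mathbb C^{d+1}$. Terms with indices outside this range are omitted. Put $t_k=1-2^{-k}$ and
$$\Omega\psi_k=16^{-k}\psi_k,\qquad\Xi\psi_k=64^{-k}\psi_{k-1}+64^{-k-1}\psi_{k+1},\qquad\Phi\psi_k=\phi_k\psi_k,$$
where $\phi_d=16^{-d}$ and $\phi_{k-1}=\phi_k+15t_k16^{-k}$. Then $0\le\phi_k\le16^{-k}$. Set
$$B=\mathrm i(\Omega+\Xi),\qquad R=\exp(\mathrm i\Phi/(1-\beta)),\qquad w_0=\psi_d.$$
Since $\|\Xi w\|\le\frac12\|\Omega w\|$ and $R$ commutes with $\Omega$, the required operator bounds hold.

Let $J_t=(I+tB)^{-1}$ and $M_t=(\beta I+(1-\beta)R)J_t$. Both have norm at most one, and $\|U_n\|\le1-\gamma_n$. Hence $\|w_n\|\le1$ and
$$\|w_{n+1}-M_{u_n}w_n\|\le2\gamma_n.\tag{3.6}$$
All implied constants below depend only on $\beta$. For $0<t\le1$ and $v$ supported on indices at least $k-2$, expanding $J_t$ and $R$ gives
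$$\|M_tv-v+\mathrm iH_tv\|\lesssim256^{-k}\|v\|,\qquad H_t=t\Omega-\Phi+t\Xi.\tag{3.7}$$
The diagonal entries $D_k=t16^{-k}-\phi_k$ of $H_t$ satisfy $|D_k|\le16^{-k}$ and
$$D_{k-1}-D_k=15(t-t_k)16^{-k}.\tag{3.8}$$

**Step 2.** Waiting.

Take $u_n=1$ for $n_0\le n<n_1$. For $t=1$ we have $D_d=0$ and $D_{d-1}=15\cdot32^{-d}$. Thus $v=\psi_d-\frac1{15}2^{-d}\psi_{d-1}$ satisfies $\|H_1v\|\lesssim128^{-d}$, and by (3.7) also $\|M_1v-v\|\lesssim128^{-d}$. Since $\|w_0-J_1v\|\lesssim2^{-d}$ and $\gamma_n\ge\gamma_{n_1}$,
$$\|w_{n+1}-v\|\le(1-\gamma_n)\|w_n-v\|+O(0.8^d)\gamma_n.$$
As $\sum\gamma_n=\infty$, we get $\|w_{n_1}-\psi_d\|\to0$ when $n_1\to\infty$.

**Step 3.** Transfer from $\psi_k$ to $\psi_{k-1}$.

Let $t=t_k$ with $k\ge2$. By (3.8), $D_k=D_{k-1}$, whereas $|D_k-D_{k+1}|$ and $|D_k-D_{k-2}|$ are of order $32^{-k}$. Put
$$v_\pm=\psi_k\pm\psi_{k-1}+\frac{t64^{-k-1}}{D_k-D_{k+1}}\psi_{k+1}\pm\frac{t64^{-k+1}}{D_k-D_{k-2}}\psi_{k-2}.$$
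The last two terms are $O(2^{-k})$, and they cancel the coupling of $\psi_k\pm\psi_{k-1}$ to the neighbouring coordinates. Therefore $H_tv_\pm=(D_k\pm t64^{-k})v_\pm+O(128^{-k})$, and (3.7) gives
$$M_tv_\pm=e^{-\mathrm i(D_k\pm t64^{-k})}v_\pm+O(128^{-k}).$$
Iterate this $L_k=\lceil\pi64^k/(2t_k)\rceil$ times. Since $\|M_t\|\le1$, the errors add up to $O(2^{-k})$. Using $\psi_k=(v_++v_-)/2+O(2^{-k})$, we find
$$M_{t_k}^{L_k}\psi_k=-\mathrm ie^{-\mathrm iL_kD_k}\psi_{k-1}+O(2^{-k}).$$

From time $n_1$, use $u_n=t_k$ for $L_k$ steps, successively for $k=d,\dots,k_0+1$. Let $N$ be the time reached and put $u_N=u_{N-1}$. By (3.6), the anchor contributes an error $O(64^d\gamma_{n_1})=o(1)$. So $w_N$ is within $O(2^{-k_0})+o(1)$ of a unimodular multiple of $\psi_{k_0}$. Fix $k_0$, and then $n_1$, so large that this error is at most $1/2$ and $t_{k_0}\ge(1+\mu)/2$. For $y=J_{u_N}w_N$,
$$\|w_N-y\|=u_N\|By\|\ge\tfrac14\|\Omega y\|\ge\tfrac1416^{-k_0}\big(\tfrac12-\|w_N-y\|\big).$$
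Hence $c_0=16^{-k_0-1}$ works. □

**Theorem 3.1.** Fix parameters satisfying Assumption 3.1(b). If $\sum\theta_n<\infty$, then $x_n\to x^*$ for every problem. If $\sum\theta_n=\infty$, then $\{x_n\}$ is unbounded for some problem in which $C$ is a subspace, $F|_C$ is linear and $T$ is orthogonal.

*Proof.* In the summable case $\mathcal B$ is finite by (3.1), and Lemma 3.2 applies.

In the nonsummable case we define the step sizes in stages $j=1,2,\dots$. Stage $j$ begins with growth steps, which continue until a time $n_0$ with $K_j:=\lambda_{n_0}\ge3\cdot4^j/\mu$. Lemma 3.4 provides $B_j,R_j,w_0^{(j)}$ and $u_{n_0},\dots,u_N$. Put $\lambda_n=K_ju_n$ for $n_0\le n\le N$. End the stage with one step of type (B), with $\rho_N=2$. Then $\lambda_{N+1}\ge1$.

Let
$$A=\bigoplus_jK_j^{-1}B_j,\qquad R=\bigoplus_jR_j,\qquad\tilde x_0=\bigoplus_j2^{-j}w_0^{(j)},$$
and make every step exact. This is a model. At the last step $N$ of stage $j$ we have $\tilde a_N\ge2^{-j}c_0$ and $\lambda_N\ge4^j$. Lemma 3.3 gives $\|x_{N+1}\|\ge\beta c_02^j$. □

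In these problems $F|_C$ is bounded and linear, hence weakly continuous. They therefore satisfy [7, Assumption 3.1].

We turn to $T=I$. Define
$$\Theta=\limsup_{n\to\infty}\frac{(\log\Lambda_n)^2}{\log(1/\alpha_n)},\qquad\kappa=\min\Big\{\log\frac2\mu,\ 2\log\frac1\mu\Big\},\qquad\Theta_*=\Big(1-\frac{\sigma_*^2}2\Big)\kappa=\frac{4-3\mu}{4-2\mu}\,\kappa.$$
The constant $\kappa$ accounts for growth during bad steps. The other factor accounts for growth of the residual during good steps. To control the latter, we compare $x_n$ with a moving average of earlier points, a device used for subgradient methods in [19].

Fix $0<\chi<c<1-\sigma^2$. For $B,t\ge1$, $\eta,Z\ge0$ and $u,V\in H$, put
$$\Psi_t(u,V,Z)=\inf_{w\in H}\Big\{\big(\|u\|^2+Z+2ct\|w\|^2+(Bt\eta)^2\big)^{1/2}+B\|u+V-w\|\Big\}.$$
This function is $(1+B)$-Lipschitz in each of $u$ and $V$. With constants depending only on $B$ and $c$,
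$$\Psi_t\asymp\|u\|+\|V\|+\sqrt Z+t\eta,\qquad\Psi_{t'}\le\max\{1,t'/t\}\Psi_t.\tag{3.9}$$

**Lemma 3.5.** There are $B,t_0$, depending only on $\sigma,c,\chi$, with the following property. Let $t\ge t_0$, $\epsilon=1/t$ and $h=\epsilon^2/(2c)$. Suppose that
$$\|e\|\le\sigma\|a\|+\eta,\qquad g:=\langle a+e-\epsilon V,u-a\rangle\ge-\epsilon Z.$$
Put $u'=(1-\epsilon)(u-a)-e$, $V'=(1-\epsilon)V+a+e$ and $Z'=(1-\epsilon)(Z+g)$. Then
$$\Psi_{(1-h)t}\big(u',(1-h)V',(1-h)Z'\big)\le(1-h)^\chi\Psi_t(u,V,Z).$$

*Proof.* We have $0\le Z'\le(1-\epsilon^2)Z+2(1-\epsilon)g$. Expanding $\|u'\|^2+2(1-\epsilon)g$ gives
$$\|u'\|^2+Z'\le(1-\epsilon^2)(\|u\|^2+Z-\|a\|^2)+\|e\|^2-2\epsilon(1-\epsilon)\langle u+V,u-a\rangle.\tag{3.10}$$
Given $w$, let $Y=\|u+V-w\|$ and $w'=(1-h)((1-\epsilon)w+\epsilon a)+hu'$. Since $u'+V'=(1-\epsilon)(u+V)+\epsilon a$,
$$\|u'+(1-h)V'-w'\|=(1-h)(1-\epsilon)Y.\tag{3.11}$$
Put $X=\|w\|+\|a\|+\|e\|+\epsilon\|u\|$. Then $w'=w+\epsilon(a-w)+hu+O(\epsilon^2X)$, so
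$$2ct\|w'\|^2=2ct\|w\|^2+4c\langle w,a-w\rangle+2\epsilon\langle w,u\rangle+O(\epsilon X^2).$$

Add this to (3.10). The terms $2\epsilon\langle w,u\rangle$ cancel. With $Q=\|u\|^2+Z+2ct\|w\|^2$ and $Q'=\|u'\|^2+Z'+2ct\|w'\|^2$, we obtain
$$Q'\le(1-\epsilon^2)Q+\big[\|e\|^2-(1-c)\|a\|^2-c\|a-2w\|^2\big]+2\epsilon Y(\|u\|+\|a\|)+O(\epsilon X^2).$$
Since $\sigma^2<1-c$, the bracket is at most $-c_1(\|a\|^2+\|w\|^2)+O(\eta^2)$ for some $c_1>0$. For large $t$, Young's inequality now gives
$$Q'\le(1-\epsilon^2+O(\epsilon^3))Q+2\epsilon Y\sqrt Q+O(\epsilon^2Y^2+\eta^2).$$

Let $\varpi=(1-h)^\chi$. For large $t$, the coefficient of $Q$ is at most $\varpi^2$, and $\varpi^2-(1-h)^2\gtrsim\epsilon^2$. Hence, for large $B$,
$$\big(Q'+(B(1-h)t\eta)^2\big)^{1/2}\le\varpi\big(Q+(Bt\eta)^2\big)^{1/2}+c_2\epsilon Y,$$
where $c_2$ does not depend on $B$. If $B\ge2c_2$ and $t$ is large, then $c_2\epsilon+B(1-\epsilon)\le B\varpi$. Add $B$ times (3.11) and take the infimum over $w$. □

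**Theorem 3.2.** Let Assumption 3.1 hold with $T=I$. Suppose that $\theta_n$ is nonincreasing and $\alpha_n=n^{-s+o(1)}$ for some $0<s<1$. If $\Theta<\Theta_*$, then $x_n\to x^*$.

*Proof.* Translate so that $x_0=0$. Then $x_{n+1}=(1-\gamma_n)z_n$. Choose $\sigma\in(\sigma_*,1)$, $0<\chi<c<1-\sigma^2$ and $s'\in(0,s)$ such that
$$\delta_0:=\frac{s+\chi s'}2-\frac{s\Theta}\kappa>0.$$
For large $N$ put
$$M_N^2=1+\max_{n\le N}\|x_n-x^*\|^2,\quad\ell=\lfloor N^{(1+s)/2}\rfloor,\quad W=[N-2\ell,N),\quad m=N-\lfloor N^{s'}\rfloor.$$
The first three steps show that $\|e_N\|\le M_NN^{-\delta_0+o(1)}$.

**Step 1.** The total effect of the bad steps in $W$.

We have $(\log\Lambda_N)^2\le(s\Theta+o(1))\log N$, so $\Lambda_N=N^{o(1)}$. Since $\theta_n\le\Lambda_n/n$, the increments in $W$ add up to $o(1)$. Let $l_n=\log(\lambda_n/\underline\lambda)\ge0$. On $W$ its total increase is $o(1)$, and its total decrease is $O(\sqrt{\log N})$. Consequently:

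- $W$ contains $O(\sqrt{\log N})$ bad steps;
- $\prod_{n\in W}\max\{1,\lambda_n/\lambda_{n+1}\}=N^{o(1)}$;
- $\gamma_n/\lambda_n$ and $\gamma_n/\lambda_{n+1}$ have total variation at most $N^{-s+o(1)}$ on $W$.

Put $\pi_n=r_n\lambda_n/\underline\lambda$ if $r_n>1$, and $\pi_n=1$ otherwise. For a sufficiently large constant $c_3$, let $\Pi_n=c_3\pi_n$ at bad steps and $\Pi_n=1$ at good steps. We claim that
$$\prod_{n\in W}\Pi_n\le N^{s\Theta/\kappa+o(1)}.\tag{3.12}$$

Fix $0<\kappa_1<\kappa$. If $r_n>1$, then $l_{n+1}\le l_n-d_n$, where
$$d_n=\log\frac2{\mu(1+r_n^{-2})}\in\Big[\log\frac1\mu,\log\frac2\mu\Big].$$
Choose $r_*$ such that $d_n\ge\kappa_1$ whenever $r_n>r_*$. In that case $\log\pi_n\le2l_n+O(1)$, because $r_n\le L\lambda_n$. If $1<r_n\le r_*$, then $d_n\ge\kappa_1/2$ and $\log\pi_n\le l_n+O(1)$. In both cases
$$\kappa_1\log\pi_n\le2d_nl_n+O(1)\le l_n^2-l_{n+1}^2+O(1).$$
The sum over these steps is at most $(\log\Lambda_N)^2+O(\sqrt{\log N})$. Letting $\kappa_1\uparrow\kappa$ proves (3.12).

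**Step 2.** Comparison with an exact trajectory up to time $m$.

Let $\xi_0=0$ and
$$\zeta_n=(I+\lambda_n\mathcal A)^{-1}\xi_n,\qquad\xi_{n+1}=(1-\gamma_n)\zeta_n,\qquad\phi_n=(\xi_n-\zeta_n)/\lambda_n\in\mathcal A\zeta_n.$$
These sequences are bounded, since $\|\zeta_n-x^*\|\le\|\xi_n-x^*\|\le\|x^*\|$. With $\omega_n'=\gamma_n/\lambda_{n+1}$ we have $\zeta_n-\zeta_{n+1}=\lambda_{n+1}(\phi_{n+1}+\omega_n'\zeta_n)$. Monotonicity therefore gives
$$\|\phi_{n+1}+\omega_n'\zeta_{n+1}\|=(1-\gamma_n)\|\phi_{n+1}+\omega_n'\zeta_n\|\le(1-\gamma_n)\|\phi_n+\omega_n'\zeta_n\|.$$
The product of $1-\gamma_n$ over any $\ell/2$ steps of $W$ decays faster than every power of $N$. The variation bound for $\omega_n'$ thus yields $\|\phi_n\|\le N^{-s+o(1)}$ for $N-\ell\le n\le m$.

Let $\mathcal K$ be the convex hull of $\zeta_m,y_0,\dots,y_N$. By Lemma 3.1(3), its points have norm at most $M_NN^{o(1)}$. Choose $\eta=M_NN^{-s+o(1)}$ as a common upper bound for

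- $(1+\lambda_n)\lambda_n\|\phi_n\|$, where $N-\ell\le n\le m$;
- $\gamma_n\|p\|$, where $n\ge N-2\ell$ and $p\in\mathcal K$.

Write $D_n=\|x_n-\xi_n\|$. Lemma 3.1(4) gives
$$\|z_n-\zeta_n\|^2\le D_n^2-\|a_n-\lambda_n\phi_n\|^2+\|e_n\|^2.$$
Let $N-\ell\le n<m$. At a good step the last two terms add up to at most $O(\eta^2)$. At a bad step, Lemma 3.1(3) gives $\|a_n\|\lesssim\lambda_n(D_n+\lambda_n\|\phi_n\|)$, so they add up to at most
$$(r_n^2-1)_+\|a_n\|^2+2\lambda_n\|a_n\|\|\phi_n\|\lesssim\pi_n^2(D_n^2+\eta^2).$$
Hence $D_{n+1}^2\le\Pi_n^2((1-\gamma_n)D_n^2+O(\eta^2))$. Iterating from $N-\ell$ gives
$$D_m\le M_NN^{-s/2+o(1)}\prod_{n=N-\ell}^{m-1}\Pi_n.\tag{3.13}$$

**Step 3.** Comparison with moving averages after time $m$.

Put $\tau_N=t_0\Lambda_N+\Lambda_N^2$ and define $\tau_n$ backwards. At a bad step let $\tau_n=\tau_{n+1}$. At a good step let $\tau_n>\tau_{n+1}$ solve $\tau_n(\tau_n-\tau_{n+1})=\lambda_n^2/(2c)$, so that $\tau_n^2-\tau_{n+1}^2\asymp\lambda_n^2$. Then
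$$\tau_m=N^{s'/2+o(1)},\qquad t_n:=\tau_n/\lambda_n\ge\max\{t_0,\lambda_n\}.$$

We construct $p_n\in\mathcal K$ and $\bar v_n\in\mathcal A^{\mathcal E_n}p_n$, starting with $(p_m,\bar v_m,\mathcal E_m)=(\zeta_m,\phi_m,0)$. At a good step, average with $(y_n,v_n)$ by Lemma 2.2(1), using weight $1/t_n$. At a bad step, keep the triple. Put $\omega_n=\gamma_n/\lambda_n$ and
$$u_n=x_n-p_n,\quad V_n=\tau_n(\bar v_n+\omega_np_n),\quad Z_n=\tau_n\mathcal E_n,\quad\Psi^n=\Psi_{t_n}(u_n,V_n,Z_n).$$
By (3.9), $\tau_n\|\bar v_n\|\le\|V_n\|+t_n\eta\lesssim\Psi^n$. Lemmas 2.2(2) and 3.1(3) then give
$$\|a_n\|\lesssim\lambda_n\Psi^n.\tag{3.14}$$

At a good step apply Lemma 3.5 with $a=a_n$ and $e=e_n+\gamma_np_n$. Its hypotheses hold because $g=\lambda_n\langle v_n-\bar v_n,y_n-p_n\rangle\ge-\lambda_n\mathcal E_n$. Here $1-h=\tau_{n+1}/\tau_n$, $Z_{n+1}=(1-h)Z'$, and
$$u_{n+1}=u'-\gamma_n(z_n-p_n),$$
$$V_{n+1}=(1-h)V'+(1-h)\gamma_n(y_n-p_n)+\tau_{n+1}(\omega_{n+1}-\omega_n)p_{n+1}.$$
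By (3.14) and Lemma 3.1(1), the two corrections containing $\gamma_n$ have norm at most $N^{-s+o(1)}\Psi^n$.

At a bad step, Lemma 3.1(4), (3.14) and $t_n\ge\lambda_n$ give
$$\|z_n-p_n\|^2\le\|u_n\|^2+(r_n^2-1)_+\|a_n\|^2+2\lambda_n\mathcal E_n+2\lambda_n\|\bar v_n\|\|y_n-p_n\|\lesssim(\pi_n\Psi^n)^2.$$
Thus $\|u_{n+1}\|\lesssim\pi_n\Psi^n$, while $Z_{n+1}=Z_n$ and $V_{n+1}=V_n+\tau_{n+1}(\omega_{n+1}-\omega_n)p_{n+1}$.

In both cases, (3.9) and the Lipschitz property of $\Psi_t$ yield
$$\frac{\Psi^{n+1}}{\tau_{n+1}^\chi}\le\max\Big\{1,\frac{\lambda_n}{\lambda_{n+1}}\Big\}\Big[\Pi_n\big(1+N^{-s+o(1)}\big)\frac{\Psi^n}{\tau_n^\chi}+M_NN^{o(1)}\tau_m^{1-\chi}|\omega_{n+1}-\omega_n|\Big].$$
Also $\Psi^m\lesssim D_m+\tau_m\eta$, so $\Psi^m$ obeys the bound in (3.13). We iterate the $N-m\le N^{s'}$ inequalities and use Step 1:
$$\Psi^N\le M_NN^{s\Theta/\kappa+o(1)}\big(N^{-s/2}\tau_m^{-\chi}+N^{-s}\tau_m^{1-\chi}\big)\le M_NN^{-\delta_0+o(1)}.$$
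By (3.14) and Lemma 3.1(1), $\|e_N\|$ satisfies the same bound.

**Step 4.** Convergence.

For large $n$ we now have $\|e_n\|^2\le M_n^2n^{-\delta_0}$. By (3.1), $\mathcal B$ has at most $n^{o(1)}$ elements below $n$, so $\sum_{n\in\mathcal B,\,n\ge1}n^{-\delta_0}<\infty$. Inequality (3.2) gives $M_{n+1}^2\le(1+n^{-\delta_0}\mathbf 1_{\mathcal B}(n))M_n^2$ for large $n$. Hence $M_n$ is bounded and $\sum_{n\in\mathcal B}\|e_n\|^2<\infty$. Lemma 3.2 applies. □

**Theorem 3.3.** Assume 3.1(b), with $\theta_n$ nonincreasing and $\alpha_n=n^{-s+o(1)}$ for some $0<s<1$. If $\Theta>\Theta_*$, then $\{x_n\}$ is unbounded for some problem in which $T=I$, $C$ is a subspace and $F|_C$ is linear.

*Proof.* Choose $\Theta_1<\Theta$, $\kappa_1>\kappa$ and $0<p<\sigma_*^2$ with $\Theta_1/\kappa_1>1-p/2$. Choose $\delta>0$ with $8\delta^2<\mu$ and $p<\sigma_1^2:=\sigma_*^2-2\delta^2$. We construct a model with $R=I$ and $\tilde x_0=0$.

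**Step 1.** Starting from a large step size $K$, steps of type (B) can multiply $h_n$ by at least $\exp((\log K)^2/\kappa_1)$ and leave the step size at least one.

Take $\rho_n=1+\lambda_n^2$ for $\lfloor\log K/\log(2/\mu)\rfloor$ steps. Then $\lambda_{n+1}\ge\mu\lambda_n/2$ and $h_{n+1}\ge\beta\lambda_n^2h_n$. The logarithm of the gain is at least
$$\frac{(\log K)^2}{\log(2/\mu)}-O(\log K).$$
Alternatively, fix $\rho\in(1,2]$ and take $\rho_n=\rho$ for $\lfloor\log K/\log(\rho/\mu)\rfloor$ steps. Then $\lambda_{n+1}\ge\mu\lambda_n/\rho$ and $h_{n+1}\ge\beta\sqrt{\rho-1}\,\lambda_nh_n$, which gives
$$\frac{(\log K)^2}{2\log(\rho/\mu)}-O(\log K).$$
With $\rho$ close to one, the better of the two choices proves the claim.

**Step 2.** Growth of the residual at a constant step size.

For small $\epsilon>0$ and a large integer $k$, work in the complex space
$$E_k=L^2\big([\sqrt{\epsilon/k},\sqrt\epsilon],\ \omega^{2p-1}d\omega\big).$$
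Define
$$P_l=(1-\mathrm i\omega)^{-l},\qquad X_l=\frac{1-p+l\omega^2}{\mathrm i\omega}P_l,\qquad Y_l=\frac{X_{l+1}-X_l}{\mathrm i\omega}.$$
Direct calculation gives
$$X_{l+1}-Y_l=P_l,\qquad Y_l-X_l=(l\omega^2-p)P_{l+1}.$$
Let $l_0=\lceil\epsilon^{-2}\rceil\le l\le2k$ and $u=l\omega^2$. Then $e^{-u}\le|P_l|^2\le e^{-(1-\epsilon)u}$, so
$$2l^p\|P_l\|^2\ge\int_{2\epsilon}^{1/\epsilon}e^{-u}u^{p-1}du,\qquad2l^p\|Y_l-X_l\|^2\le\int_0^\infty(u-p)^2e^{-(1-\epsilon)u}u^{p-1}du.$$
As $\epsilon\to0$, these integrals tend to $\Gamma(p)$ and $p\Gamma(p)$. We can therefore fix $\epsilon$, independently of $k$, so that
$$\|Y_l-X_l\|\le\sigma_1\|P_l\|,\qquad\|P_l\|\asymp l^{-p/2}\qquad(l_0\le l\le2k).\tag{3.15}$$

To start from zero, put $X_l'=\min\{1,2-l/k\}X_l$ and $Y_l'=(X_{l+1}'-X_l')/(\mathrm i\omega)$. Then $X_{2k}'=0$, and nothing changes for $l<k$. For $k\le l<2k$,
$$Y_l'-X_l'=\Big(2-\frac{l+1}k\Big)(Y_l-X_l)-\frac1k\Big(1+\frac1{\mathrm i\omega}\Big)X_l.$$
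The last term has modulus at most $2(\epsilon^{-1}+2)|P_l|$. Hence
$$\|Y_l'-X_l'\|\lesssim k^{-p/2}\qquad(k\le l<2k).\tag{3.16}$$

**Step 3.** The model.

Stage $j$ begins with growth steps. As they continue, $\lambda_n=\Lambda_n-O(1)$, because $\theta_n$ is bounded and nonsummable. We may therefore stop at an arbitrarily large time $n_1$ at which $K=\lambda_{n_1}$ satisfies $(\log K)^2\ge\Theta_1\log(1/\alpha_{n_1})$. Put $k=\lfloor1/\gamma_{n_1}\rfloor$. Let the $j$th orthogonal summand of $E$ be $E_k$, and let $A$ act on it as multiplication by $\mathrm i\omega/K$. This component is zero until time $n_1$.

Now hold the step size at $K$, so that $\rho_n=\sigma_*^2$. At the successive times $n=n_1+2k-1-l$, for $l=2k-1,\dots,l_0$, let the $j$th component of $(\tilde x_n,\tilde y_n,\tilde z_n)$ be
$$b_n(X_{l+1}',Y_l',X_l'),\qquad b_{n+1}=(1-\gamma_n)b_n,\qquad b_{n_1}=c_4\gamma_{n_1+2k}k^{p/2}.$$
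In all other components, and at all other times, take exact steps.

The steps just defined have type (Q). For $l<k$ this follows from (3.15). For $l\ge k$ it follows from (3.16) and $\tilde a_n\ge\gamma_{n-1}$, if the constant $c_4>0$ is small.

The choice of $k$ gives $b_n\asymp b_{n_1}$. After the step with $l=l_0$, (3.3) and (3.15) therefore give
$$h_n\gtrsim b_{n_1}=n_1^{-s(1-p/2)+o(1)}.$$
End the stage with the run from Step 1. At its end,
$$h_n\ge n_1^{s(\Theta_1/\kappa_1-1+p/2)+o(1)}.$$
The exponent is positive, so we can choose $n_1$ to make this exceed $j$. The resulting $A$ is skew and $\|A\|\le1$. Lemma 3.3 gives the required problem. □

## 4. Examples

**Example 4.1.** Take $\mu=0.9$, the value used in the experiment of [7], and $\alpha_n=(n+2)^{-1/2}$. Then $\Theta_*=\frac{13}{11}\log\frac{10}9\approx0.1245$. If $\theta_n$ is nonincreasing and $\Lambda_n\sim\exp(b\sqrt{\log n})$, then $\Theta=2b^2$. The entries of Table 1 follow from Theorems 3.1–3.3, for all $\lambda_0>0$ and $\beta\in(0,1)$.

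**Table 1.** Whether strong convergence holds for every problem.

| Increments | $\Theta$ | $T=I$ | General $T$ |
|---|---|---|---|
| $\theta_n=(n+1)^{-2}$ | $0$ | yes | yes |
| $\theta_n=(n+1)^{-1}$ | $0$ | yes | no |
| $\Lambda_n\sim\exp(0.24\sqrt{\log n})$ | $0.1152$ | yes | no |
| $\Lambda_n\sim\exp(0.25\sqrt{\log n})$ | $0.125$ | no | no |
| $\theta_n=(n+1)^{-0.99}$ | $\infty$ | no | no |

**Remark 4.1.** The formula for $\Theta_*$ changes at $\mu=1/2$. For $\mu<1/2$, the worst runs of bad steps have $r_n$ of order $\lambda_n$. For $\mu>1/2$, they have $r_n$ just above one. Each step then amplifies less, but the step size falls more slowly.

## 5. Conclusions

Under Assumption 3.1, summability of the increments is exactly the condition under which the algorithm of Ma, Yang and Yin converges for every problem. For $T=I$, nonincreasing increments and $\alpha_n=n^{-s+o(1)}$ with $0<s<1$, it is replaced by the sharp threshold $\Theta_*$. For $T=I$ we have not decided the case $\Theta=\Theta_*$, nor the threshold at $s=1$. Our counterexamples are infinite-dimensional and are required to be monotone only on $C$, in line with the hypotheses of [7]. The thresholds may be different in finite dimensions or for operators monotone on the whole space.
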